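\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Isolated calmness of perturbation mappings in generalized nonlinear programming without inner calmness* assumptions}
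\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benko and Mehlitz characterized the isolated calmness, at and around a point, of the stationary point mapping of a convex-composite program. Their criterion combines (strong) noncriticality of all multipliers with an inner calmness* property that is hard to verify. We replace the latter by conditions on the problem data. For an arbitrary closed convex outer function and under the basic qualification condition, isolated calmness around a point is equivalent to strong noncriticality together with a first-order matrix inequality. In the piecewise linear-quadratic case, this inequality is a constant rank condition. Isolated calmness at a local minimizer forces a linear error bound for the multiplier set. For decomposable outer functions, which cover second-order cone and semidefinite programming, it is equivalent to this error bound together with the second-order sufficient condition at every multiplier. Finally, we disprove the conjecture that strict complementarity yields fuzzy inner calmness*, and we prove a restricted version of it.
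\end{abstract}

\noindent\textbf{MSC (2020):} 49J52, 49J53, 90C30, 90C31

\section{Introduction}

Critical Lagrange multipliers, introduced by Izmailov \cite{Izm}, slow down Newton-type methods. Benko and Mehlitz \cite{BM} related their absence to a stability property that involves only the primal variable. The setting is the family of problems
\[
 \min_x\ f(x,u)-v^\top x,\qquad f(x,u):=f_0(x)+g(F(x)+u),
\]
with parameters $v\in\R^n$ and $u\in\R^m$. Throughout, $f_0\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ are twice continuously differentiable, and $g\colon\R^m\to\R\cup\{\infty\}$ is proper, lower semicontinuous, and convex. The object of interest is the mapping
\[
 M(v,u):=\{x\mid v\in\partial_xf(x,u)\}
\]
near a fixed stationary point $\bar x\in M(0,0)$.

The central result of \cite{BM} is Theorem~3.10 there, restated in Corollaries~4.3 and~4.8. Under the basic qualification condition, $M$ is isolatedly calm at (around) $((0,0),\bar x)$ if and only if all multipliers are (strongly) noncritical and the multiplier mapping is (locally uniformly) inner calm* in the fuzzy sense in certain directions. The last condition, which goes back to \cite{Ben}, refers to the unknown perturbed stationary points and their multipliers. In \cite{BM}, its pointwise version is verified when $\epi g$ is polyhedral, and under an assumption that makes the multiplier unique. For the uniform version, no broad class with nonunique multipliers is identified. Finding verifiable criteria is left there as an open problem.

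Our contributions, all under the same qualification condition, are the following.
\begin{itemize}
\item For \emph{every} $g$ and \emph{every} stationary point, $M$ is isolatedly calm around the point if and only if all multipliers are strongly noncritical and a matrix inequality \eqref{eq:R} holds (Theorem~\ref{thm:around}).

The inequality involves only $F'$ and the Jacobians of the proximal mapping of $g$. No polyhedrality, reducibility, or semismoothness is assumed. For piecewise linear-quadratic $g$, it says that finitely many matrices have locally constant rank.

\item For every $g$, isolated calmness of $M$ at a local minimizer implies a linear error bound for the multiplier set, with the same constant (Proposition~\ref{prop:EB}). For decomposable $g$, it is equivalent to this bound together with the second-order sufficient condition at every multiplier (Theorem~\ref{thm:at}).

In particular, the primal estimate is then equivalent to the seemingly stronger primal-dual one. A similar characterization holds at all stationary points that persist under perturbations of $u$.

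\item We settle the conjecture of \cite[Remark~3.11]{BM} that strict complementarity yields fuzzy inner calmness*.

It is false, even for a strongly convex problem with $2\times2$ matrices. In the directions needed for isolated calmness, it is true for decomposable $g$ and false for general $g$ (Corollary~\ref{cor:SC}, Examples~\ref{ex:SC1} and~\ref{ex:SC2}).
\end{itemize}

Let us relate these results to earlier work. Constant rank conditions are classical \emph{sufficient} conditions in the sensitivity analysis of nonlinear programs \cite{Jan,RD}. The systematic use of tangent subspaces to $\gph\partial g$ is taken from Gfrerer and Outrata \cite{GO22}.

At a point, the sufficiency part of Theorem~\ref{thm:at} follows a known pattern. It is due to Robinson \cite{Rob} for nonlinear programs under second-order sufficiency. Conic versions that assume calmness of a multiplier mapping are given in \cite[Chapter~4]{BS}, \cite{LP}, and \cite[Theorem~5.6]{MS}. The main novelty is that both conditions are necessary for the purely primal property. The closest characterization is that of Ding, Sun, and Zhang \cite{DSZ}. It concerns robust isolated calmness of the primal-dual mapping, and hence unique multipliers.

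Among more recent papers, \cite{MTW} treats the Aubin property and strong regularity of the primal-dual mapping, and \cite{NP} treats convex regularized problems. Zheng and Ding \cite{ZD} relate noncriticality, second-order sufficiency, and primal-dual estimates in semidefinite programming, assuming a joint error bound for the complementarity system. They also cite a preprint \cite{Pre} on error bounds and noncritical multipliers, whose text was not available to us.

Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:main} contains the two characterizations. Section~\ref{sec:crit} evaluates them for particular problem classes and discusses strict complementarity. We conclude in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and derivative criteria}

Our notation follows \cite{RW}. Norms are Euclidean, $\B$ is the closed unit ball, $\sigma_D$ is the support function of a set $D$, and $K^\circ$ is the polar of a cone $K$. The tangent and normal cones to a set $\Omega$ at $z$ are $T_\Omega(z)$ and $N_\Omega(z)$. The \emph{limiting tangent cone} $T^\#_\Omega(z)$ consists of all limits of vectors $d_k\in T_\Omega(z_k)$ with $\Omega\ni z_k\to z$.

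A set-valued mapping $\Upsilon$ is \emph{isolatedly calm at} $(\bar a,\bar z)\in\gph\Upsilon$ with constant $\ell$ if $\norm{z-\bar z}\le\ell\norm{a-\bar a}$ for all $(a,z)\in\gph\Upsilon$ near $(\bar a,\bar z)$. In this case, every $(d^a,d^z)\in T_{\gph\Upsilon}(\bar a,\bar z)$ satisfies $\norm{d^z}\le\ell\norm{d^a}$. The mapping is \emph{isolatedly calm around} $(\bar a,\bar z)$ if it is isolatedly calm, with one constant, at all nearby points of its graph.

\begin{lemma}[{\cite[Theorem~4E.1]{DR}, \cite[Theorem~2.9]{GO23}}]\label{lem:crit}
Let $\gph\Upsilon$ be locally closed at $(\bar a,\bar z)$. Then $\Upsilon$ is isolatedly calm at $(\bar a,\bar z)$ if and only if $(0,d)\in T_{\gph\Upsilon}(\bar a,\bar z)$ implies $d=0$. It is isolatedly calm around $(\bar a,\bar z)$ if and only if the same holds with $T^\#$ in place of $T$.
\end{lemma}

\subsection{Tangents to the graph of the subdifferential}

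Put $\Gamma:=\gph\partial g$. This set is closed, and $(w,y)\in\Gamma$ holds if and only if $w=\prox_g(w+y)$. Monotonicity of $\partial g$ gives $p^\top q\ge0$ for every tangent $(p,q)$ to $\Gamma$. The mapping $\prox_g$ is nonexpansive and, thus, differentiable almost everywhere. If $(w,y)\in\Gamma$ and $P=\prox_g'(w+y)$ exists, then
\[
 T_\Gamma(w,y)=\mathcal T(P):=\{(P\xi,\xi-P\xi)\mid\xi\in\R^m\}.
\]
Note that $\{q\mid(0,q)\in\mathcal T(P)\}=\ker P$.

\begin{lemma}\label{lem:dim}
For such $P$ and any $E\in\R^{m\times n}$, the set
\[
 \mathcal T(P,E):=\{(d,E^\top q)\mid(Ed,q)\in\mathcal T(P)\}
\]
is an $n$-dimensional subspace, and $d^\top\eta\ge0$ for all $(d,\eta)\in\mathcal T(P,E)$.
\end{lemma}

\begin{proof}
The inequality is clear. For $(p,q)\in\mathcal T(P)$ and $q'\in\ker P$, we have $p^\top(q+\tau q')\ge0$ for all $\tau\in\R$. Hence $\ker P=(\rge P)^\perp$. The projection of $\mathcal T(P,E)$ onto the first component has range $Z:=\{d\mid Ed\in\rge P\}$. Its kernel is $\{0\}\times E^\top\ker P=\{0\}\times Z^\perp$.
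\end{proof}

\section{Isolated calmness of the perturbation mapping}\label{sec:main}

\subsection{The model problem and tangents to the graph of $M$}

Let $L(x,y):=f_0(x)+y^\top F(x)$ and $H(x,y):=\nabla^2_{xx}L(x,y)$. The multiplier mapping is
\[
 Y(v,u,x):=\{y\mid\nabla_xL(x,y)=v,\ y\in\partial g(F(x)+u)\}.
\]
We abbreviate
\[
 A_x:=F'(x),\quad A:=A_{\bar x},\quad b:=-\nabla f_0(\bar x),\quad \bar w:=F(\bar x),\quad C:=\partial g(\bar w).
\]
The multiplier set is $\Lambda:=Y(0,0,\bar x)=\{y\in C\mid A^\top y=b\}$. The basic qualification condition reads
\begin{equation}\label{eq:CQ}\tag{CQ}
 N_{\dom g}(\bar w)\cap\ker A^\top=\{0\}.
\end{equation}

We always have $\dom Y\subset\gph M$. Under \eqref{eq:CQ}, the following facts hold near $(0,0,\bar x)$, cf.\ \cite[Proposition~3.2]{BM}. First, $\dom Y=\gph M$, since \eqref{eq:CQ} persists at nearby points and the chain rule \cite[Theorem~10.6]{RW} applies. Second, $Y$ is locally bounded, since normalizing an unbounded sequence of multipliers would contradict \eqref{eq:CQ}. As $\gph Y$ is closed, $\gph M$ is locally closed and $\Lambda$ is nonempty, convex, and compact.

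As in \cite{BM}, a multiplier $y\in\Lambda$ is \emph{noncritical} if
\begin{equation}\label{eq:nc}
 H(\bar x,y)d+A^\top q=0,\quad(Ad,q)\in T_\Gamma(\bar w,y)\quad\Longrightarrow\quad d=0.
\end{equation}
It is \emph{strongly noncritical} if \eqref{eq:nc} holds with $T^\#_\Gamma$ in place of $T_\Gamma$. The mapping $Y$ is \emph{inner calm* in the fuzzy sense} at $\bar z:=(0,0,\bar x)$ in a direction $h\ne0$ if either $h\notin T_{\dom Y}(\bar z)$, or there are $y\in\Lambda$, $t_k\downarrow0$, $h_k\to h$, and $y_k\in Y(\bar z+t_kh_k)$ with $\norm{y_k-y}=O(t_k)$.

For $(w,y)\in\Gamma$, let $\mathcal S(x,w,y)$ be the set of all $(p,\eta)$ for which there are $t_k\downarrow0$ and $(w_k,y_k)\in\Gamma$ with
\begin{equation}\label{eq:S}
 y_k\to y,\qquad\frac{w_k-w}{t_k}\to p,\qquad A_x^\top\frac{y_k-y}{t_k}\to\eta.
\end{equation}
This set contains $(p,A_x^\top q)$ for each $(p,q)\in T_\Gamma(w,y)$. It may be larger, because $(y_k-y)/t_k$ may be unbounded.

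\begin{lemma}\label{lem:tangent}
Let \eqref{eq:CQ} hold, let $(v,u,x)\in\gph M$ be close to $(0,0,\bar x)$, and put $w:=F(x)+u$. Then $(d^v,d^u,d)\in T_{\gph M}(v,u,x)$ if and only if
\[
 (A_xd+d^u,\ d^v-H(x,y)d)\in\mathcal S(x,w,y)\quad\text{for some }y\in Y(v,u,x).
\]
In particular, $M$ is isolatedly calm at $((0,0),\bar x)$ if and only if there are no $y\in\Lambda$ and $d\ne0$ with $(Ad,-H(\bar x,y)d)\in\mathcal S(\bar x,\bar w,y)$.
\end{lemma}

\begin{proof}
If $x_k=x+t_kd+o(t_k)$ and $y_k\to y$, then
\begin{equation}\label{eq:expand}
 \nabla_xL(x_k,y_k)-\nabla_xL(x,y)=A_x^\top(y_k-y)+t_kH(x,y)d+o(t_k).
\end{equation}
Given points $(v_k,u_k,x_k)\in\gph M$ realizing a tangent, choose $y_k\in Y(v_k,u_k,x_k)$. Along a subsequence, $y_k\to y\in Y(v,u,x)$. Then \eqref{eq:expand} gives \eqref{eq:S} for $w_k:=F(x_k)+u_k$ and the stated pair. Conversely, given \eqref{eq:S}, put $x_k:=x+t_kd$, $u_k:=w_k-F(x_k)$, and $v_k:=\nabla_xL(x_k,y_k)$, and use \eqref{eq:expand} again. The last claim follows from Lemma~\ref{lem:crit}.
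\end{proof}

\subsection{Isolated calmness around a point}

\begin{definition}
The \emph{generalized constant rank condition} holds if there are $\kappa,\delta>0$ such that
\begin{equation}\label{eq:R}\tag{R}
 \norm{A_x^\top(I-P)\xi}\le\kappa\,\norm{P\xi+A_xA_x^\top(I-P)\xi}\qquad\forall\xi\in\R^m
\end{equation}
whenever $\norm{x-\bar x}\le\delta$ and $P=\prox_g'(\zeta)$ for a point of differentiability $\zeta$ with $\dist(\zeta,\bar w+\Lambda)\le\delta$.
\end{definition}

Equivalently, \eqref{eq:R} requires $\norm{A_x^\top q}\le\kappa\norm{p+A_xA_x^\top q}$ for all $(p,q)\in\mathcal T(P)$. No second derivatives of $f_0$ or $F$ appear. The name is justified by Corollary~\ref{cor:PLQ}.

We first show that the condition is necessary. The proof is a dimension count, so it does not require the perturbed problems to be solvable.

\begin{proposition}\label{prop:nec}
Let \eqref{eq:CQ} hold, and let $M$ be isolatedly calm around $((0,0),\bar x)$. Then \eqref{eq:R} holds, and all multipliers are strongly noncritical.
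\end{proposition}

\begin{proof}
Let $\ell$ be the constant of isolated calmness. Let $x$ be close to $\bar x$, and let $(w,y)\in\Gamma$ be close to the compact set $\{\bar w\}\times\Lambda$. Then $(\nabla_xL(x,y),w-F(x),x)$ is a point of $\gph M$ close to $(0,0,\bar x)$. Moreover, $H:=H(x,y)$ satisfies $\norm H\le c$ for a fixed $c$. Lemma~\ref{lem:tangent} gives
\begin{equation}\label{eq:star}
 \norm d\le\ell\big(\norm{Hd+A_x^\top q}+\norm{p-A_xd}\big)\qquad\forall d\in\R^n,\ (p,q)\in T_\Gamma(w,y).
\end{equation}
Taking $x=\bar x$ and passing to limits in $(w,y,p,q)$ yields strong noncriticality.

Now suppose that $P=\prox_g'(w+y)$ exists. By \eqref{eq:star}, the linear mapping $(d,\eta)\mapsto Hd+\eta$ is injective on $\mathcal T(P,A_x)$. By Lemma~\ref{lem:dim}, it maps this subspace onto $\R^n$.

Fix $(p,q)\in\mathcal T(P)$, and put $d:=-A_x^\top q$ and $h:=p-A_xd=p+A_xA_x^\top q$. By surjectivity, there are $d_0,q_0$ with $(A_xd_0,q_0)\in\mathcal T(P)$ and
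\[
 Hd_0+A_x^\top q_0=Hd+A_x^\top q.
\]
Applying \eqref{eq:star} to $d-d_0$ and $(p-A_xd_0,q-q_0)$ gives $\norm{d-d_0}\le\ell\norm h$. Since $d_0^\top A_x^\top q_0\ge0$, we also have
\[
 \norm{d_0}\le\norm{d_0+A_x^\top q_0}=\norm{(I-H)(d_0-d)}\le(1+c)\ell\norm h.
\]
Thus $\norm{A_x^\top q}=\norm d\le(2+c)\ell\norm h$, which is \eqref{eq:R}.
\end{proof}

For the converse, we must pass from an inequality valid at almost every point of $\Gamma$ to information about all points. To this end, consider
\[
 \Psi_x(s):=\{y\mid y\in\partial g(s-A_xA_x^\top y)\},\qquad\bar s:=\bar w+Ab.
\]
The set $\Psi_x(s)$ consists of the minimizers of the convex function
\[
 \phi_{x,s}(y):=g^*(y)+\tfrac12\norm{A_x^\top y}^2-s^\top y.
\]
Hence $\Psi_x=\partial e_x$, where $e_x$ is the conjugate of $g^*+\frac12\norm{A_x^\top\cdot}^2$. By strict convexity of $\norm\cdot^2$, the vector $A_x^\top y$ is the same for all $y\in\Psi_x(s)$. We denote it by $\psi_x(s)$.

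\begin{lemma}\label{lem:envelope}
Let \eqref{eq:CQ} hold, and let \eqref{eq:R} hold with constants $\kappa,\delta$. Then there is an open ball $U$ centered at $\bar s$ such that the following assertions hold for all $x$ near $\bar x$.
\begin{enumerate}
\item $\Psi_x$ has nonempty values on $U$, and $\psi_x$ is $\kappa$-Lipschitz on $U$.
\item If $s\in U$, $a\in\R^n$, and $s+A_xa\in U$, then $\Psi_x(s)\subset\Psi_x(s+A_xa)+\kappa\norm a\B$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: localization.} Clearly $\Lambda\subset\Psi_{\bar x}(\bar s)$. Hence $\psi_{\bar x}(\bar s)=b$, which gives $\Psi_{\bar x}(\bar s)=\Lambda$.

Fix $y^0\in\Lambda$ and $\gamma>0$. On the compact set $\{y\mid\dist(y,\Lambda)=\gamma\}$, the lower semicontinuous function $\phi_{\bar x,\bar s}$ exceeds $\phi_{\bar x,\bar s}(y^0)$ by a positive margin. Passing from $\phi_{\bar x,\bar s}$ to $\phi_{x,s}$ adds a function that tends to zero uniformly on bounded sets as $(x,s)\to(\bar x,\bar s)$. So, for $(x,s)$ near $(\bar x,\bar s)$, convexity confines the level set $\{\phi_{x,s}\le\phi_{x,s}(y^0)\}$ to $\Lambda+\gamma\B$. Thus $\emptyset\ne\Psi_x(s)\subset\Lambda+\gamma\B$.

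Since $\gamma$ is arbitrary, there is $\rho\in(0,\delta]$ with the following property. For $\norm{x-\bar x}\le\rho$ and $\norm{s-\bar s}<2\rho$, we have $\emptyset\ne\Psi_x(s)\subset\Lambda+\B$ and
\begin{equation}\label{eq:loc}
 \dist(s-A_xA_x^\top y+y,\ \bar w+\Lambda)\le\delta\qquad\forall y\in\Psi_x(s).
\end{equation}
Fix such an $x$, and let $U$ be the open ball of radius $\rho$ around $\bar s$.

\emph{Step 2: proof of (a).} For $\varepsilon>0$, let $J:=(I+\varepsilon\Psi_x)^{-1}$ and $\Psi^\varepsilon:=(I-J)/\varepsilon$ be the resolvent and the Yosida approximation of $\Psi_x$. The mapping $J$ is nonexpansive, and $\Psi^\varepsilon(s)\in\Psi_x(J(s))$. For $s\in U$, we have $\norm{\Psi^\varepsilon(s)}\le\dist(0,\Psi_x(s))$, and $\Psi^\varepsilon(s)$ converges to the least-norm element of $\Psi_x(s)$ as $\varepsilon\downarrow0$; see \cite[Proposition~2.6]{Bre}. In particular, for small $\varepsilon$, we have $\norm{J(s)-\bar s}<2\rho$ for all $s\in U$.

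Define the Lipschitz mappings
\[
 \omega(s):=J(s)-A_xA_x^\top\Psi^\varepsilon(s),\qquad\zeta(s):=\omega(s)+\Psi^\varepsilon(s).
\]
Then $(\omega(s),\Psi^\varepsilon(s))\in\Gamma$, and $\dist(\zeta(s),\bar w+\Lambda)\le\delta$ on $U$ by \eqref{eq:loc}. Furthermore, $s=\Theta(\zeta(s))$, where
\[
 \Theta(\zeta):=\prox_g(\zeta)+(A_xA_x^\top+\varepsilon I)(\zeta-\prox_g(\zeta)).
\]
The Lipschitz mapping $\Theta\colon\R^m\to\R^m$ sends null sets to null sets. Therefore, for almost every $s\in U$, the mapping $\prox_g$ is differentiable at $\zeta(s)$ and $J$ is differentiable at $s$.

At such an $s$ and for any $h\in\R^m$, the pair $(p,q):=(\omega'(s)h,(\Psi^\varepsilon)'(s)h)$ is tangent to $\Gamma$ at $(\omega(s),\Psi^\varepsilon(s))$. Condition \eqref{eq:R} gives
\[
 \norm{A_x^\top q}\le\kappa\norm{p+A_xA_x^\top q}=\kappa\norm{J'(s)h}\le\kappa\norm h.
\]
Hence $A_x^\top\Psi^\varepsilon$ is $\kappa$-Lipschitz on the convex set $U$. Letting $\varepsilon\downarrow0$ proves (a).

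\emph{Step 3: proof of (b).} The convex function $e_x$ is finite on $U$. For $s'$ near $s$, the segment from $s'$ to $s'+A_xa$ lies in $U$, and
\[
 e_x(s'+A_xa)-e_x(s')=\int_0^1a^\top\psi_x(s'+\tau A_xa)\,\mathrm d\tau.
\]
By (a), the right-hand side is $\kappa\norm a$-Lipschitz in $s'$. Thus the directional derivatives satisfy
\[
 e_x'(s;h)\le e_x'(s+A_xa;h)+\kappa\norm a\norm h\qquad\forall h\in\R^m.
\]
The two sides are the support functions of the two compact convex sets in (b).
\end{proof}

\begin{theorem}\label{thm:around}
Let \eqref{eq:CQ} hold. Then $M$ is isolatedly calm around $((0,0),\bar x)$ if and only if \eqref{eq:R} holds and every $y\in\Lambda$ is strongly noncritical.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:nec}. For sufficiency, we first lift tangents to $\gph M$ to tangents to $\Gamma$ of controlled size.

Let $(v,u,x)\in\gph M$ be close to $(0,0,\bar x)$, put $w:=F(x)+u$, and let $(d^v,d^u,d)\in T_{\gph M}(v,u,x)$. Lemma~\ref{lem:tangent} provides $y\in Y(v,u,x)$ and sequences as in \eqref{eq:S} for the pair $(A_xd+d^u,\eta)$, where $\eta:=d^v-H(x,y)d$. We claim that there is $(p,q)\in T_\Gamma(w,y)$ with
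\begin{equation}\label{eq:lift}
 \norm q\le\kappa\norm{d+\eta},\qquad\norm{A_x^\top q-\eta}\le\kappa\norm{d^u},\qquad p=A_x(d+\eta-A_x^\top q).
\end{equation}

The point $s:=w+A_xA_x^\top y=w+A_x(v-\nabla f_0(x))$ is close to $\bar s$, so it lies in $U$. Also, $y\in\Psi_x(s)$. With $a:=d+\eta$, we have $y_k\in\Psi_x(s_k)$ for
\[
 s_k:=w_k+A_xA_x^\top y_k=s+t_kA_xa+t_kd^u+o(t_k).
\]
For large $k$, Lemma~\ref{lem:envelope}(b) yields $y_k'\in\Psi_x(s+t_kA_xa)$ with $\norm{y_k'-y}\le\kappa t_k\norm a$. Lemma~\ref{lem:envelope}(a) gives
\[
 \norm{A_x^\top(y_k'-y_k)}\le\kappa t_k\norm{d^u}+o(t_k).
\]
For $w_k':=s+t_kA_xa-A_xA_x^\top y_k'$, we have $(w_k',y_k')\in\Gamma$. The sequence $(w_k'-w,y_k'-y)/t_k$ is bounded, and each of its cluster points $(p,q)$ satisfies \eqref{eq:lift}.

Now let $(0,0,d)\in T^\#_{\gph M}(0,0,\bar x)$. Choose tangents $(d^v_j,d^u_j,d_j)\to(0,0,d)$ at points $(v_j,u_j,x_j)\to(0,0,\bar x)$ of $\gph M$. The claim provides corresponding $y_j$, $\eta_j$, and $(p_j,q_j)$. Along a subsequence, $y_j\to y\in\Lambda$, so $\eta_j\to-H(\bar x,y)d$. By \eqref{eq:lift}, we may also assume $q_j\to q$. Then $A^\top q=-H(\bar x,y)d$ and $p_j\to Ad$. Thus $(Ad,q)\in T^\#_\Gamma(\bar w,y)$, and strong noncriticality gives $d=0$. Lemma~\ref{lem:crit} completes the proof.
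\end{proof}

\subsection{Isolated calmness at a point}

We call $\bar x$ \emph{persistent} if, for all small $u$, there are points $x(u)\in M(0,u)$ with $x(u)\to\bar x$ as $u\to0$. The role of \eqref{eq:R} is now played by the error bound
\begin{equation}\label{eq:EB}\tag{EB}
 \dist(y,\Lambda)\le\kappa\norm{A^\top y-b}\qquad\forall y\in C,
\end{equation}
required to hold for some $\kappa>0$. It is a linear regularity property, cf.\ \cite{BBL}, of the convex set $C$ and an affine subspace, and it involves no perturbed problem.

The next result holds for every $g$. Its proof dualizes the classical observation that Lipschitz stability makes the linearized problem solvable; see \cite[Chapter~4]{BS}.

\begin{proposition}\label{prop:EB}
Let $M$ be isolatedly calm at $((0,0),\bar x)$ with constant $\kappa$.
\begin{enumerate}
\item If $\bar x$ is persistent, then \eqref{eq:CQ} holds, and \eqref{eq:EB} holds with the same $\kappa$.
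\item If $\bar x$ is a local minimizer of $f(\cdot,0)$ and \eqref{eq:CQ} holds, then $\bar x$ is persistent.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix a unit vector $h\in\R^m$ and $t_k\downarrow0$. Put $x_k:=x(t_kh)$ and $w_k:=F(x_k)+t_kh\in\dom g$. Along a subsequence, $(x_k-\bar x)/t_k\to d$ with $\norm d\le\kappa$, and so $(w_k-\bar w)/t_k\to Ad+h$.

If $h\in N_{\dom g}(\bar w)\cap\ker A^\top$, then $0\ge h^\top(Ad+h)=1$. This contradiction proves \eqref{eq:CQ}.

Consequently, there are $y_k\in Y(0,t_kh,x_k)$ converging, along a subsequence, to some $\hat y\in\Lambda$. For $y\in C$, monotonicity gives $(y_k-y)^\top(w_k-\bar w)\ge0$. Dividing by $t_k$ and passing to the limit, we obtain
\[
 (y-\hat y)^\top h\le(b-A^\top y)^\top d\le\kappa\norm{A^\top y-b}.
\]
Given $y\in C\setminus\Lambda$ with projection $\pi$ onto $\Lambda$, apply this to $h:=(y-\pi)/\norm{y-\pi}$. Since $(\pi-\hat y)^\top h\ge0$, the left-hand side is at least $\dist(y,\Lambda)$.

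(b) The point $\bar x$ is isolated in $M(0,0)$, so it is the unique minimizer of $f(\cdot,0)$ on a small closed ball $V$ around $\bar x$. Condition \eqref{eq:CQ} is Robinson's constraint qualification for the system $(F(x)+u,\alpha)\in\epi g$ in the variables $(x,\alpha)$. By Robinson's stability theorem \cite[Theorem~2.87]{BS}, this system has solutions tending to $(\bar x,g(\bar w))$ as $u\to0$. Hence
\[
 \limsup_{u\to0}\ \min_Vf(\cdot,u)\le f(\bar x,0).
\]
By lower semicontinuity of $f$, the minimizers of $f(\cdot,u)$ on $V$ tend to $\bar x$. For small $u$, they are interior to $V$ and thus belong to $M(0,u)$.
\end{proof}

To obtain a converse, we impose some second-order structure on $g$.

\begin{definition}
The function $g$ is \emph{decomposable} at $\bar w$ if, near $\bar w$,
\[
 g=g_0+\sigma_D\circ G,
\]
where $D$ is a nonempty closed convex set, $g_0$ and $G$ are twice continuously differentiable, $G(\bar w)=0$, and $B:=G'(\bar w)$ is surjective.
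\end{definition}

This is a nondegenerate form of Shapiro's notion \cite{Sha}; see also \cite{HS}. It covers functions with polyhedral epigraph and all sublinear functions at the origin. It also covers the indicator functions of $C^2$-cone reducible sets \cite[Definition~3.135]{BS}, such as products of second-order and semidefinite cones.

By \cite[Exercise~10.7]{RW}, for $w$ near $\bar w$,
\begin{equation}\label{eq:subdiff}
 \partial g(w)=\{\nabla g_0(w)+G'(w)^\top\mu\mid\mu\in D,\ G(w)\in N_D(\mu)\}.
\end{equation}
Each $y\in C$ thus equals $\nabla g_0(\bar w)+B^\top\mu(y)$ for a unique $\mu(y)\in D$, which depends affinely on $y$. We put
\[
 Q(y):=\nabla^2(g_0+\mu(y)^\top G)(\bar w),\qquad\mathcal H(y):=H(\bar x,y)+A^\top Q(y)A.
\]
The critical cone is the polar $K$ of $\cone(A^\top C-b)$. For each $y\in\Lambda$,
\[
 K=\{d\mid Ad\in N_C(y)\}=\{d\mid BAd\in N_D(\mu(y))\}.
\]
Recall that $N_K(d)=K^\circ\cap d^\perp$ for $d\in K$, and $N_K(d)=\emptyset$ otherwise.

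\begin{lemma}\label{lem:decomp}
Let $g$ be decomposable at $\bar w$, let $y\in\Lambda$ and $d,\xi\in\R^n$, and put $\eta:=A^\top Q(y)Ad+\xi$.
\begin{enumerate}
\item If $(Ad,\eta)\in\mathcal S(\bar x,\bar w,y)$, then $d\in K$ and $\xi\in K^\circ$. If, in addition, \eqref{eq:EB} holds, then $\xi\in N_K(d)$.
\item If $\xi\in N_K(d)$, then $(Ad,\eta)\in\mathcal S(\bar x,\bar w,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mu:=\mu(y)$ and $z:=BAd$. Suppose that $(w_k-\bar w)/t_k\to Ad$ and $y_k=\nabla g_0(w_k)+G'(w_k)^\top\mu_k$ with $\mu_k\in D$. As $B^\top$ is injective, $y_k\to y$ is equivalent to $\mu_k\to\mu$. In this case, the points $\tilde y_k:=\nabla g_0(\bar w)+B^\top\mu_k\in C$ satisfy
\begin{equation}\label{eq:tilde}
 (y_k-\tilde y_k)/t_k\to Q(y)Ad.
\end{equation}

(a) Take sequences as in \eqref{eq:S}, and represent $y_k$ by \eqref{eq:subdiff}. The vectors $z_k:=G(w_k)/t_k\in N_D(\mu_k)$ converge to $z$. Hence $z\in N_D(\mu)$, that is, $d\in K$. By \eqref{eq:tilde}, $(A^\top\tilde y_k-b)/t_k\to\xi$, so $\xi\in K^\circ$.

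Under \eqref{eq:EB}, there are $\pi_k\in\Lambda$ with $\norm{\tilde y_k-\pi_k}=O(t_k)$. Then $\nu_k:=(\mu_k-\mu(\pi_k))/t_k$ is bounded, $A^\top B^\top\nu_k\to\xi$, and $z_k^\top\nu_k\ge0$. Therefore
\[
 d^\top\xi=\lim z^\top\nu_k=\lim z_k^\top\nu_k\ge0,
\]
and so $d^\top\xi=0$.

(b) We use a Br{\o}ndsted--Rockafellar-type argument. Since $K^\circ$ is the closure of $A^\top B^\top\cone(D-\mu)$, there are $\nu_k\in\cone(D-\mu)$ with $A^\top B^\top\nu_k\to\xi$. Choose $t_k\downarrow0$ such that $\mu+t_k\nu_k\in D$ and $t_k\nu_k\to0$. Write the projection of $\mu+t_k(\nu_k+z)$ onto $D$ as $\mu_k=\mu+t_k(\nu_k+r_k)$. Then $z-r_k\in N_D(\mu_k)$. Testing this inclusion with $\mu+t_k\nu_k$, and using $z\in N_D(\mu)$, we find
\[
 \norm{r_k}^2\le z^\top r_k=z^\top(\mu_k-\mu)/t_k-z^\top\nu_k\le-z^\top\nu_k\to-d^\top\xi=0.
\]
Thus $r_k\to0$ and $\mu_k\to\mu$.

As $B$ is surjective, $G$ is metrically regular at $\bar w$. So there are $w_k=\bar w+t_kAd+o(t_k)$ with $G(w_k)=t_k(z-r_k)\in N_D(\mu_k)$. The corresponding $y_k$ belong to $\partial g(w_k)$ by \eqref{eq:subdiff}, and \eqref{eq:tilde} gives $A^\top(y_k-y)/t_k\to\eta$.
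\end{proof}

\begin{theorem}\label{thm:at}
Let \eqref{eq:CQ} hold, and let $g$ be decomposable at $\bar w$. Suppose that $\bar x$ is a local minimizer of $f(\cdot,0)$, or that $\bar x$ is persistent, or that \eqref{eq:EB} holds. Then the following statements are equivalent.
\begin{enumerate}
\item $M$ is isolatedly calm at $((0,0),\bar x)$.
\item Condition \eqref{eq:EB} holds and, for every $y\in\Lambda$,
\begin{equation}\label{eq:NC}
 0\in\mathcal H(y)d+N_K(d)\quad\Longrightarrow\quad d=0.
\end{equation}
\item There is $c>0$ such that, for all $(v,u,x)$ near $(0,0,\bar x)$ and all $y\in Y(v,u,x)$,
\[
 \norm{x-\bar x}+\dist(y,\Lambda)\le c(\norm v+\norm u).
\]
\end{enumerate}
If $\bar x$ is a local minimizer, they are also equivalent to the following one.
\begin{enumerate}[resume]
\item Condition \eqref{eq:EB} holds, and $d^\top\mathcal H(y)d>0$ for all $y\in\Lambda$ and all $d\in K\setminus\{0\}$.
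\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Then \eqref{eq:EB} holds by assumption or by Proposition~\ref{prop:EB}. Lemmas~\ref{lem:tangent} and~\ref{lem:decomp}(b) give \eqref{eq:NC}. Conversely, (b) implies (a) by Lemmas~\ref{lem:tangent} and~\ref{lem:decomp}(a).

Statement (c) implies (a), since $\gph M=\dom Y$ locally. Now assume (a) and (b). Take $y\in Y(v,u,x)$ with $(v,u,x)$ near $(0,0,\bar x)$, and put $w:=F(x)+u$ and $r:=\norm v+\norm u$. By (a), both $\norm{x-\bar x}$ and $\norm{w-\bar w}$ are $O(r)$. Since $Y$ is locally bounded, so is the vector $\mu$ that represents $y$ in \eqref{eq:subdiff}. Hence $\tilde y:=\nabla g_0(\bar w)+B^\top\mu\in C$ satisfies $\norm{y-\tilde y}=O(r)$. From $\nabla_xL(x,y)=v$ we get $\norm{A^\top\tilde y-b}=O(r)$. Now \eqref{eq:EB} yields (c).

Statement (d) implies (b), because $0\in\mathcal H(y)d+N_K(d)$ gives $d\in K$ and $d^\top\mathcal H(y)d=0$.

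It remains to derive (d) from (b) at a local minimizer. We may assume $K\ne\{0\}$. The pair $(\bar x,0)$ is a local minimizer of
\[
 \min_{x,\alpha}\ f_0(x)+g_0(F(x))+\alpha\quad\text{s.t.}\quad(G(F(x)),\alpha)\in\epi\sigma_D.
\]
The multipliers of this conic program are the pairs $(\mu(y),-1)$ with $y\in\Lambda$. They form a nonempty bounded set, so Robinson's constraint qualification holds. For $d\in K$, the direction $(d,\sigma_D(BAd))$ is critical. The constraint value is the vertex of the cone $\epi\sigma_D$, so the second-order necessary condition \cite[Theorem~3.45]{BS} applies without a curvature term. It reads
\begin{equation}\label{eq:SONC}
 \max_{y\in\Lambda}d^\top\mathcal H(y)d\ge0\qquad\forall d\in K.
\end{equation}

Fix $y^0\in\Lambda$. For $\tau\in[0,1]$, put $\Lambda_\tau:=(1-\tau)\Lambda+\tau y^0\subset\Lambda$ and
\[
 \varphi_\tau(d):=\max_{y\in\Lambda_\tau}d^\top\mathcal H(y)d,\qquad\beta(\tau):=\min\{\varphi_\tau(d)\mid d\in K,\ \norm d=1\}.
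\]
The function $\beta$ is continuous, and $\beta(0)\ge0$ by \eqref{eq:SONC}. We have to show that $\beta(1)>0$.

Otherwise, $\beta(\tau)=0$ for some $\tau$. By homogeneity, some unit vector $d$ then minimizes $\varphi_\tau$ over $K$. Let $\Lambda'$ be the set of maximizers in the definition of $\varphi_\tau(d)$. As $\mathcal H$ is affine, $Z:=\{\mathcal H(y)d\mid y\in\Lambda'\}$ is convex and compact. Danskin's formula gives $\max_{z\in Z}z^\top h\ge0$ for all $h\in T_K(d)$. By the separation theorem, $0\in Z+N_K(d)$. This contradicts \eqref{eq:NC}.
\end{proof}

If $\Lambda$ is a singleton, statement (c) is isolated calmness of the primal-dual mapping. So, for decomposable $g$ and a local minimizer with a unique multiplier, the primal and primal-dual properties coincide.

\begin{remark}\label{rem:persist}
The alternative hypotheses on $\bar x$ cannot all be dropped. Let $g=\norm\cdot$ on $\R^2$, $F(x)=(x,0)$, $f_0(x)=-x+\gamma x^2$, and $\bar x=0$. Then $\Lambda=\{(1,0)\}$, $K=\R_+$, and $\mathcal H=2\gamma$. Points of the unit circle near $(1,0)$ show that \eqref{eq:EB} fails. For $\gamma>0$, the point $\bar x$ is a minimizer, so $M$ is not isolatedly calm there. For $\gamma<0$, however, $M$ is isolatedly calm at $((0,0),\bar x)$ by Lemmas~\ref{lem:tangent} and~\ref{lem:decomp}(a), since $d\in K$ and $-2\gamma d\in K^\circ$ force $d=0$.
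\end{remark}

\section{Critical multipliers, constant rank, and strict complementarity}\label{sec:crit}

\subsection{Evaluating the generalized constant rank condition}

If $g$ is piecewise linear-quadratic, then $\prox_g$ is piecewise affine \cite[Proposition~12.30]{RW} and has only finitely many Jacobians. Let $\mathcal P$ be the set of those Jacobians that occur arbitrarily close to $\bar w+\Lambda$.

\begin{corollary}\label{cor:PLQ}
Let \eqref{eq:CQ} hold, and let $g$ be piecewise linear-quadratic. Then \eqref{eq:R} holds if and only if, for each $P\in\mathcal P$, the dimension of $F'(x)^\top\ker P$ is constant near $\bar x$. In particular, if $F$ is affine, then $M$ is isolatedly calm around $((0,0),\bar x)$ if and only if all multipliers are strongly noncritical.
\end{corollary}

\begin{proof}
For small $\delta$, the matrices appearing in \eqref{eq:R} are exactly those in $\mathcal P$. Fix $P\in\mathcal P$. For a sequence $x_k\to\bar x$, write $A_k:=A_{x_k}$.

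Suppose that the dimension is not locally constant. Then $\dim A_k^\top\ker P>\dim A^\top\ker P$ along some sequence $x_k\to\bar x$. So there are $n_k\in\ker P$ such that $A_k^\top n_k$ is a unit vector orthogonal to $A^\top\ker P$. We may assume $A_k^\top n_k\to\eta$.

By Lemma~\ref{lem:dim}, the mapping $(d,\eta')\mapsto d+\eta'$ is a bijection from $\mathcal T(P,A)$ onto $\R^n$. Choose $d,q$ with $(Ad,q)\in\mathcal T(P)$ and $d+A^\top q=-\eta$. Here $d\ne0$, since otherwise $\eta\in A^\top\ker P$. The pairs $(Ad,q+n_k)\in\mathcal T(P)$ satisfy
\[
 A_k^\top(q+n_k)\to-d,\qquad Ad+A_kA_k^\top(q+n_k)\to0.
\]
Hence \eqref{eq:R} fails.

Conversely, let the dimension be constant, and suppose that \eqref{eq:R} fails for $P$. Then there are $x_k\to\bar x$ and $(p_k,q_k)\in\mathcal T(P)$ with $\norm{A_k^\top q_k}=1$ and $p_k+A_kA_k^\top q_k\to0$. As $(p_k)$ is bounded, we can write $q_k=q_k'+n_k$ with $(q_k')$ bounded and $n_k\in\ker P$. Then $(A_k^\top n_k)$ is bounded.

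By the rank assumption, the positive singular values of $A_k^\top$ restricted to $\ker P$ are bounded away from zero. We may therefore replace $(n_k)$ by a bounded sequence in $\ker P$ without changing $A_k^\top n_k$. In the limit, we obtain $(p,q)\in\mathcal T(P)$ with $p=-AA^\top q$ and $\norm{A^\top q}=1$. Thus $p^\top q=-1$, which is impossible.

The last claim follows from Theorem~\ref{thm:around}.
\end{proof}

Consider now a nonlinear program, so that $g$ is the indicator function of $\{0\}^l\times\R^{m-l}_-$. For $y\in\Lambda$, let $\mathcal J(y)$ be the family of index sets $J$ with
\[
 \{1,\dots,l\}\cup\{i\mid y_i\ne0\}\subset J\subset\{i\mid F_i(\bar x)=0\}.
\]

\begin{corollary}\label{cor:NLP}
For a nonlinear program satisfying the Mangasarian--Fromovitz constraint qualification, $M$ is isolatedly calm around $((0,0),\bar x)$ if and only if, for all $y\in\Lambda$ and $J\in\mathcal J(y)$,
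\begin{enumerate}
\item $F_J'(x)$ has constant rank near $\bar x$, and
\item the quadratic form of $\nabla^2_{xx}L(\bar x,y)$ is nondegenerate on $\ker F_J'(\bar x)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Computing componentwise, we see that $T^\#_\Gamma(\bar w,y)$ is the union of the subspaces $\{(p,q)\mid p_J=0,\ q_{J^c}=0\}$ with $J\in\mathcal J(y)$. So (b) is strong noncriticality. The kernels of the matrices in $\mathcal P$ are the subspaces $\{q\mid q_{J^c}=0\}$ with $J\in\mathcal J(y)$ and $y\in\Lambda$. Now apply Theorem~\ref{thm:around} and Corollary~\ref{cor:PLQ}.
\end{proof}

\begin{example}
For $j\ge3$, let $f_0(x)=\frac12x_1^2+\frac12(x_2+1)^2$ and $F(x)=(x_1^j-x_2,-x_2)$, with two inequality constraints and $\bar x=0$. The case $j=3$ is \cite[Example~4.5]{BM}. Since $H(\bar x,y)=I$, all multipliers are strongly noncritical. The rank of $F'$ is not locally constant, so $M$ is not isolatedly calm around $((0,0),\bar x)$. After deleting the term $x_1^j$, it is.

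Hence no criterion can use only finitely many derivatives of the data at $\bar x$, and a neighborhood condition such as \eqref{eq:R} is unavoidable. Klatte and Kummer \cite{KK} observed the same phenomenon for strong Lipschitz stability.
\end{example}

Condition \eqref{eq:R} can also be evaluated for nonpolyhedral $g$ with nonunique multipliers.

\begin{example}
Let $g=\norm\cdot$ and $\bar w=0$, and suppose that $\Lambda$ is not a singleton. We claim that \eqref{eq:R} holds if and only if $F'$ has constant rank near $\bar x$.

The set $\Lambda$ contains a point $y^0$ with $\norm{y^0}<1$. For $\norm\zeta<1$ we have $P=0$. For this $P$, \eqref{eq:R} says that the positive singular values of $A_x$ are bounded away from zero. This is equivalent to constant rank.

Now assume constant rank, and let $\norm\zeta>1$. Then $w:=\prox_g(\zeta)\ne0$ and $y:=\zeta-w=w/\norm w$. Let $\Pi$ be the orthogonal projector onto $y^\perp$, and put $E:=A_x^\top\Pi$. For $(p,q)\in\mathcal T(P)$, we have $q=\Pi p/\norm w$, and so
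\[
 A_x^\top q=Eq,\qquad\Pi(p+A_xA_x^\top q)=(\norm wI+E^\top E)q.
\]
It thus suffices to bound the positive singular values of $E$ from below. For a unit vector $\hat y\in\Lambda$, the vector $\hat y-y^0\in\ker A^\top$ is not orthogonal to $\hat y$. Hence $A^\top\hat y^\perp=\rge A^\top$. By compactness and the rank assumption, $E$ has the same rank as $A$ whenever $x$ is near $\bar x$ and the unit vector $y$ is near $\Lambda$. Continuity of singular values gives the required bound.
\end{example}

\subsection{Noncriticality and strict complementarity}

Let $g$ be decomposable at $\bar w$, and let $y\in C$. Apply Lemma~\ref{lem:decomp} to the auxiliary data $F(x)=\bar w+x$, $f_0(x)=-y^\top x$, and $\bar x=0$, for which \eqref{eq:EB} is trivial. We obtain
\[
 T_\Gamma(\bar w,y)=\{(p,Q(y)p+\xi)\mid p\in N_C(y),\ \xi\in T_C(y)\cap p^\perp\}.
\]
Returning to the original data, we find for $y\in\Lambda$ and $d\in K$ that
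\begin{equation}\label{eq:compare}
 \{H(\bar x,y)d+A^\top q\mid(Ad,q)\in T_\Gamma(\bar w,y)\}=\mathcal H(y)d+\big(A^\top T_C(y)\big)\cap d^\perp.
\end{equation}
For $d\notin K$, the set on the left is empty. The closure of $A^\top T_C(y)$ is $K^\circ$. Hence \eqref{eq:NC} implies noncriticality of $y$, and the two agree if $A^\top T_C(y)$ is closed.

\emph{Strict complementarity} means that $\Lambda$ meets the relative interior of $C$. The equivalence in the next result is close to \cite[Theorem~5.10]{MS}, which treats cone reducible constraints.

\begin{corollary}\label{cor:SC}
Let \eqref{eq:CQ} and strict complementarity hold, and let $g$ be decomposable at $\bar w$. Then $Y$ is inner calm* in the fuzzy sense at $(0,0,\bar x)$ in every nonzero direction $(d^v,0,d)$. Moreover, $M$ is isolatedly calm at $((0,0),\bar x)$ if and only if all multipliers are noncritical.
\end{corollary}

\begin{proof}
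Let $y^0\in\Lambda$ lie in the relative interior of $C$. Then
\[
 Z:=\cone(A^\top C-b)=A^\top\cone(C-y^0)
\]
is a subspace. For each $y\in\Lambda$, we have $Z\subset A^\top T_C(y)\subset K^\circ=Z$, so $A^\top T_C(y)$ is closed.

Next we verify \eqref{eq:EB} by a standard argument. Choose $\rho>0$ such that $Z\cap\rho\B\subset A^\top(C\cap(y^0+\B))-b$. Let $y\in C$ with $r:=\norm{A^\top y-b}>0$. Pick $y'\in C\cap(y^0+\B)$ with $A^\top y'-b=-(\rho/r)(A^\top y-b)$. Then $\pi:=(\rho y+ry')/(\rho+r)$ belongs to $\Lambda$, and
\[
 \norm{y-\pi}=(r/\rho)\norm{\pi-y'}\le(r/\rho)(1+\operatorname{diam}\Lambda).
\]
The equivalence now follows from Theorem~\ref{thm:at} and \eqref{eq:compare}.

Finally, let $(d^v,0,d)$ be tangent to $\dom Y$ at $(0,0,\bar x)$. Lemmas~\ref{lem:tangent} and~\ref{lem:decomp}(a) give $d^v\in\mathcal H(y)d+N_K(d)$ for some $y\in\Lambda$. By \eqref{eq:compare}, $d^v=H(\bar x,y)d+A^\top q$ for some $q$ with $(Ad,q)\in T_\Gamma(\bar w,y)$. Take $(w_k,y_k)\in\Gamma$ realizing this tangent, so that $\norm{y_k-y}=O(t_k)$. The construction in the proof of Lemma~\ref{lem:tangent} yields the required sequences.
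\end{proof}

The next two examples show that neither the restriction $d^u=0$ nor decomposability can be removed. In Examples~\ref{ex:SC1} and~\ref{ex:closure}, $g(w):=\max\{0,\lambda_{\max}(w)\}$ on the symmetric $2\times2$ matrices, and $\bar x=0$, $\bar w=0$. Thus $g=\sigma_C$ with $C=\{y\succeq0\mid\tr y\le1\}$. In all three examples below, $g$ is finite, so \eqref{eq:CQ} holds.

\begin{example}\label{ex:SC1}
Consider the strongly convex problem with
\[
 f_0(x)=\tfrac12\norm x^2,\qquad F(x)=\frac12\begin{pmatrix}x_2^2&x_1\\x_1&x_2^2\end{pmatrix}.
\]
Then $\nabla_xL(x,y)=(x_1+y_{12},\,(1+\tr y)x_2)$. The multiplier $I/4$ is interior to $C$, so strict complementarity holds. We show that fuzzy inner calmness* fails in the direction
\[
 d^v=(1,1),\qquad d^u=\diag(0,-1),\qquad d=(0,1).
\]
For $s\downarrow0$, put $t:=s^2$, $x:=(0,t)$, and
\[
 y:=s\begin{pmatrix}1&s\\s&s^2\end{pmatrix},\qquad w:=-t\begin{pmatrix}s^2&-s\\-s&1\end{pmatrix}.
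\]
Since $w\preceq0$ and $\langle w,y\rangle=0$, we have $y\in\partial g(w)$. With $v:=\nabla_xL(x,y)$ and $u:=w-F(x)$, we get $(v,u,x)/t\to(d^v,d^u,d)$. So this direction is tangent to $\dom Y$.

Now take any $(v^k,u^k,x^k)$ and $t_k\downarrow0$ realizing it, and any $y^k\in Y(v^k,u^k,x^k)$. The stationarity equations give $y^k_{12}/t_k\to1$ and $\tr y^k\to0$, so $y^k\to0$. Suppose that $y^k/t_k$ has a cluster point $z$. Then $z\succeq0$ and $z_{12}=1$. For $w^k:=F(x^k)+u^k$, we have $\langle y^k,w^k\rangle=g(w^k)\ge0$ and $w^k/t_k\to\diag(0,-1)$. Hence $z_{22}\le0$, which is impossible.
\end{example}

\begin{example}\label{ex:SC2}
Let $n=1$, $m=2$, $f_0(x)=\frac12x^2$, $F(x)=(x,0)$, and $\bar x=0$. Let $g$ be the conjugate of the convex function
\[
 \theta(y):=\tfrac12y_1^2+\tfrac12\max\{0,y_1+y_2^2\}^2.
\]
As $\theta$ grows superlinearly, $g$ is finite. Moreover, $y\in\partial g(w)$ is equivalent to $w=\nabla\theta(y)$. Thus $C=\Lambda=\{0\}$, so strict complementarity and \eqref{eq:EB} hold. The multiplier is noncritical, because $d+q_1=0$ and $dq_1\ge0$ force $d=0$.

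For $y=(-s^2,\sqrt3s)$ we have $\nabla\theta(y)=(s^2,4\sqrt3s^3)$. Hence
\[
 s^2\in M\big(0,(0,4\sqrt3s^3)\big),
\]
and $M$ is not isolatedly calm at $((0,0),\bar x)$. The direction $(0,0,1)$ is tangent to $\dom Y$. Fuzzy inner calmness* fails in this direction, since otherwise \eqref{eq:expand} would produce a solution of the system in \eqref{eq:nc} with $d=1$.
\end{example}

Our last example shows that noncriticality cannot replace \eqref{eq:NC} in Theorem~\ref{thm:at}. A noncritical multiplier without a primal-dual estimate also appears in \cite[Example~6.2]{ZD}.

\begin{example}\label{ex:closure}
Let
\[
 f_0(x)=x_1^2+x_1x_2,\qquad F(x)=\begin{pmatrix}x_2^2&x_1\\x_1&x_2\end{pmatrix}.
\]
Since $g(F(x))\ge x_2^2$, the origin is a minimizer. We have $A^\top y=(2y_{12},y_{22})$ and $\Lambda=\{\diag(\tau,0)\mid0\le\tau\le1\}$, so \eqref{eq:EB} holds. Furthermore, $K=\{0\}\times\R_-$. For $d=(0,-1)$, we have $N_K(d)=\R\times\{0\}$ and $-\mathcal H(\diag(\tau,0))d=(1,2\tau)$.

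Thus \eqref{eq:NC} fails exactly for $\tau=0$, and $M$ is not isolatedly calm at $((0,0),\bar x)$. However, $T_C(0)$ is the positive semidefinite cone, so $(1,0)\notin A^\top T_C(0)$. By \eqref{eq:compare}, all multipliers are noncritical.
\end{example}

\section{Concluding remarks}\label{sec:concl}

Both characterizations split the isolated calmness of $M$ into a second-order condition at each multiplier and a first-order condition, \eqref{eq:R} or \eqref{eq:EB}. Around a point, this is achieved for the whole composite model of \cite{BM}. By \cite[Theorem~2.9 and Corollary~3.6]{BM}, Theorem~\ref{thm:around} therefore describes exactly when the regularity hypothesis used there for the multiplier-free semismooth* Newton method is satisfied, including the case of nonunique multipliers.

At a point, our explicit characterization is less general. It requires a decomposable $g$ together with local minimality, persistence, or \eqref{eq:EB}. Example~\ref{ex:SC2} and Remark~\ref{rem:persist} show that these restrictions cannot simply be omitted. In the remaining cases, Lemma~\ref{lem:tangent} still gives an exact criterion without inner calmness*, but we do not have a closed form for the set $\mathcal S$ appearing in it.

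\begin{thebibliography}{99}

\bibitem{BBL} H.~H. Bauschke, J.~M. Borwein, and W. Li. Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. \emph{Math. Program.} 86 (1999), 135--160.

\bibitem{Ben} M. Benko. On inner calmness*, generalized calculus, and derivatives of the normal cone mapping. \emph{J. Nonsmooth Anal. Optim.} 2 (2021).

\bibitem{BM} M. Benko and P. Mehlitz. Isolated calmness of perturbation mappings in generalized nonlinear programming and local superlinear convergence of Newton-type methods. arXiv preprint, 2024.

\bibitem{BS} J.~F. Bonnans and A. Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{Bre} H. Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{DSZ} C. Ding, D. Sun, and L. Zhang. Characterization of the robust isolated calmness for a class of conic programming problems. \emph{SIAM J. Optim.} 27 (2017), 67--90.

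\bibitem{DR} A.~L. Dontchev and R.~T. Rockafellar. \emph{Implicit Functions and Solution Mappings}. 2nd ed., Springer, 2014.

\bibitem{GO22} H. Gfrerer and J.~V. Outrata. On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives. \emph{J. Math. Anal. Appl.} 508 (2022), 125895.

\bibitem{GO23} H. Gfrerer and J.~V. Outrata. On the isolated calmness property of implicitly defined multifunctions. \emph{J. Convex Anal.} 30 (2023). arXiv:2208.01331.

\bibitem{HS} N.~T.~V. Hang and M.~E. Sarabi. Smoothness of subgradient mappings and its applications in parametric optimization. arXiv preprint, 2023.

\bibitem{Izm} A.~F. Izmailov. On the analytical and numerical stability of critical Lagrange multipliers. \emph{Comput. Math. Math. Phys.} 45 (2005), 930--946.

\bibitem{Jan} R. Janin. Directional derivative of the marginal function in nonlinear programming. \emph{Math. Program. Study} 21 (1984), 110--126.

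\bibitem{KK} D. Klatte and B. Kummer. Strong Lipschitz stability of stationary solutions for nonlinear programs and variational inequalities. \emph{SIAM J. Optim.} 16 (2005), 96--119.

\bibitem{LP} Y. Liu and S. Pan. Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions. \emph{Optimization} 68 (2019), 1131--1156.

\bibitem{MS} B.~S. Mordukhovich and M.~E. Sarabi. Criticality of Lagrange multipliers in variational systems. \emph{SIAM J. Optim.} 29 (2019), 1524--1557.

\bibitem{MTW} B.~S. Mordukhovich, P. Tang, and C. Wang. Complete characterizations of well-posedness in parametric composite optimization. arXiv:2512.14124.

\bibitem{NP} T.~T.~A. Nghia and H.~N. Pham. Isolated calmness in regularized convex optimization. arXiv:2601.18038.

\bibitem{Pre} On error bounds and noncritical Lagrange multipliers. Preprint, arXiv:2610.11491, as cited in \cite{ZD}.

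\bibitem{RD} D. Ralph and S. Dempe. Directional derivatives of the solution of a parametric nonlinear program. \emph{Math. Program.} 70 (1995), 159--172.

\bibitem{Rob} S.~M. Robinson. Generalized equations and their solutions, part II: Applications to nonlinear programming. \emph{Math. Program. Study} 19 (1982), 200--221.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Sha} A. Shapiro. On a class of nonsmooth composite functions. \emph{Math. Oper. Res.} 28 (2003), 677--692.

\bibitem{ZD} X. Zheng and C. Ding. Joint error bounds and quadratic growth in nonlinear semidefinite programming. arXiv:2612.26632.

\end{thebibliography}

\end{document}
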